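# The cost in delay of guaranteed faithfulness in acyclic networks of dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** The pattern of a linear acyclic network can be reconstructed from Wiener filters when the network is faithful, that is, when no dependence allowed by its graph cancels. We ask when faithfulness follows from the link delays alone, whatever the gains. Every acyclic graph on $n$ nodes admits delays of at most $(q+1)n^72^n$ that ensure faithfulness for all nonzero link dynamics and all uncorrelated, nonsingular noises of order at most $q$. The exponent is optimal up to a polylogarithmic factor. For two-layer networks built on large expanders of degree three, every assignment of delays up to $2^{n/(\log n)^C}$ admits gains for which the Inductive Causation algorithm deletes a true link. If the expander is replaced by a planar graph of degree three, polynomial delays suffice. The lower bound is obtained by showing that integer edge weights on an expander must be nearly exponential if no cycle is to have zero signed sum.

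## I. INTRODUCTION

Many methods for recovering a network from passive observations interpret the absence of a statistical dependence as the absence of a connection. Materassi [1] brought this principle to networks of stationary processes. He showed that the non-causal Wiener filter defines a semi-graphoid, and deduced that the Inductive Causation (IC) algorithm returns the pattern of a faithful linear acyclic network. The relation between Wiener separation and graphical separation is developed further in [2]. Faithfulness cannot simply be dropped: [1] ends with a three-node network in which two paths cancel.

The usual justification of faithfulness is that it holds for generic coefficients. This is classical for static models [3] (see also [4]), and it is proved for structural vector autoregressions with an acyclic process graph in [5]. Uhler et al. [6] showed that static models are nevertheless often close to unfaithful. Genericity offers no protection when gains are matched by design or by adaptation.

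Dynamic networks suggest another justification. The two paths in the example of [1] stop cancelling when their travel times differ. One may therefore hope that suitable delays remove the faithfulness assumption for *all* gains.

We show that they do, and that the delays required can be enormous. Delays of size $2^{n+O(\log n)}$ suffice on every acyclic graph, for dynamics of any fixed order (Theorem 7). Delays of size $2^{n/(\log n)^C}$ are necessary on certain graphs with two layers and degree three (Theorem 16).

The upper bound uses an expansion of partial cross-spectra in which terms with the same net flow cannot cancel. It is close in spirit to the cancellation-free expansions of Draisma, Sullivant and Talaska [7], which group terms having the same monomial in the parameters. Our groups are coarser, which allows the gains to be arbitrary. We combine the expansion with the isolation argument of [8], [9].

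The lower bound concerns signed sums of delays around cycles, which are the invariants of a delay network under time shifts [10]. Weights that make all these sums nonzero are studied in complexity theory and coding theory. Polynomial weights suffice on planar graphs [11]. Kane, Lovett and Rao [12] proved that the complete bipartite graph $K_{k,k}$ needs weights of size $2^{\Omega(k)}$, and the constant was improved in [13]. Since $K_{k,k}$ has $k^2$ edges, these results yield only $2^{\Omega(\sqrt n)}$ for graphs of size $n$. We raise the exponent to $n/(\log n)^C$ on every large expander of degree three (Theorem 15). The proof extends the character argument of [12] to two families of matchings. It then routes the two matchings disjointly, using the spread lemma and the random partition idea of [14], [15].

Section II introduces the models and Section III proves the upper bound. Section IV characterizes the safe delays of two-layer networks of degree three. Sections V and VI contain the combinatorial argument, and Section VII applies it to reconstruction.

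**Notation:**

- $A^*$: conjugate transpose; $\|A\|_F$: Frobenius norm.
- $\Phi$: power spectral density of the node processes.
- $(m)_t:=m(m-1)\cdots(m-t+1)$, which is at least $(m/e)^t$ for $t\le m$.
- Logarithms are in base two, and cycles have no repeated vertices.

## II. A CLASS OF ACYCLIC NETWORKS WITH DELAYS

We use the Linear Dynamic DAGs of [1], separating the delay of each link from its remaining dynamics. Let $G=(V,E)$ be a Directed Acyclic Graph (DAG) with $n$ nodes. Let $\mathcal R_q$ be the set of nonzero ratios of real polynomials in $z^{-1}$ of degree at most $q$, with denominator nonvanishing on the unit circle.

**Definition 1 (Network of order $q$):** A *delay table* $\tau$ assigns a positive integer $\tau_{vu}$ to each link $u\to v$. A network of order $q$ on $(G,\tau)$ is a system

$$x_v=e_v+\sum_{u\to v}H_{vu}(z)x_u,\qquad H_{vu}(z)=z^{-\tau_{vu}}D_{vu}(z),\quad D_{vu}\in\mathcal R_q .$$

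The noises $e_v$ are zero-mean, wide-sense stationary and mutually uncorrelated. Their spectra are $|N_v|^2$, where $N_v\in\mathcal R_q$ has no zeros on the unit circle.

Thus order zero means arbitrary nonzero gains and white noises of arbitrary positive variances.

As in [1], $I(X,Z,Y)$ means that the non-causal Wiener estimate of $X$ from $Y\cup Z$ equals the estimate from $Z$. Equivalently, the partial cross-spectrum $\Phi_{XY}-\Phi_{XZ}\Phi_{ZZ}^{-1}\Phi_{ZY}$ vanishes identically. A network is *faithful* if $I$ coincides with d-separation in $G$, in the standard sense of [3]. Each of the two relations holds for $X,Y$ exactly when it holds for all pairs $i\in X$, $j\in Y$.

We use three known facts.

- d-separation implies Wiener separation [1, Theorem 30].
- The IC algorithm joins two nodes exactly when no set separates them. For a faithful network it returns the pattern of $G$ [1, Theorem 33].
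- If $Z$ does not d-separate $i$ and $j$, some static linear model on $G$ gives them a nonzero partial covariance given $Z$ [3, Theorem 3.2].

**Definition 2 (Safe delays):** A table $\tau$ is *$q$-safe* if every network of order $q$ on $(G,\tau)$ is faithful. We denote by $d_q(G)$ the least $d$ for which some $q$-safe table has all entries at most $d$.

### A. Two-layer networks

In the following networks, each sensor receives two uncorrelated sources.

**Definition 3:** For a simple undirected graph $\Gamma$, the DAG $G(\Gamma)$ has a *source* for each vertex and a *sensor* for each edge. The sensor $c$ of the edge $\{u,v\}$ has parents $u$ and $v$. A delay table induces the weights

$$w(u,v):=\tau_{cu}-\tau_{cv}.$$

Both sources and sensors are observed.

**Definition 4 (Balanced cycle):** A *weighting* of a graph assigns elements $w(u,v)=-w(v,u)$ of an abelian group to its oriented edges. A cycle is *balanced* if the weights met in traversing it sum to zero.

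## III. FAITHFULNESS INDUCED BY DELAYS

Fix distinct nodes $i,j\notin Z$, and put $U:=V\setminus Z$ and $A:=\operatorname{diag}(N_v)^{-1}(I-H)$. On the unit circle, $\Phi^{-1}=A^*A$. The partial spectral matrix of $x_U$ given $x_Z$ is the inverse of $(A^*A)_{UU}$. Hence $I(i,Z,j)$ holds exactly when

$$\Delta:=\det (A^*A)_{U\setminus j,\;U\setminus i}$$

vanishes identically.

**Definition 5 (Pairings and flows):** A *cell* is a position $(v,u)$ with $u\in U$ and either $v=u$ or $u\to v$. A *pairing* consists of two injections $\xi:U\setminus j\to V$ and $\zeta:U\setminus i\to V$ with the same image, such that all $(\xi(u),u)$ and $(\zeta(u),u)$ are cells. Its *flow* is the indicator of the cells of $\zeta$ minus the indicator of the cells of $\xi$. The set of flows is denoted by $\mathcal F$.

The Cauchy–Binet formula gives

$$\Delta=\sum_{(\xi,\zeta)}\operatorname{sgn}(\xi^{-1}\zeta)\prod_{u\ne j}\overline{A_{\xi(u)u}}\;\prod_{u\ne i}A_{\zeta(u)u},\tag{1}$$

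where signs refer to a fixed ordering of $V$. The same formula holds for static models. Thus $\mathcal F$ is nonempty whenever $Z$ does not d-separate $i$ and $j$.

Every row of a flow $f$ sums to zero, so $f$ is determined by its values on the links. We write $\langle\tau,f\rangle:=\sum_{u\to v}\tau_{vu}f(v,u)$ and

$$\Lambda_q:=1+2qn(|E|+n)\le(2q+1)n^3 .$$

**Lemma 6:** Suppose that some $f^*\in\mathcal F$ satisfies $\langle\tau,f^*\rangle\ge\langle\tau,f\rangle+\Lambda_q$ for every other $f\in\mathcal F$. Then $I(i,Z,j)$ fails in every network of order $q$ on $(G,\tau)$.

*Proof:* The flow of a pairing determines $\xi^{-1}\zeta$. Indeed, let $u\in U\setminus i$. If column $u$ contains an entry $+1$, then $\xi^{-1}\zeta(u)$ is the column of the entry $-1$ in the same row. Otherwise $\xi(u)=\zeta(u)$, and $u$ is fixed. Therefore pairings with the same flow have the same sign in (1).

Let $g$ be the product of the denominators of all $D_{vu}$ and the numerators of all $N_v$. Put $\tau_{vv}=0$. On each cell we have $gA_{vu}=z^{-\tau_{vu}}a_{vu}$, where $a_{vu}$ is a nonzero real polynomial in $z^{-1}$ of degree at most $q(|E|+n)$. Grouping (1) by flows gives

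$$|g|^{2(|U|-1)}\Delta=\sum_{f\in\mathcal F}z^{-\langle\tau,f\rangle}c_f(z),$$

$$c_f=\pm\prod_{f(v,u)=1}a_{vu}\prod_{f(v,u)=-1}\overline{a_{vu}}\;\sum_{\substack{(\xi,\zeta)\\ \text{with flow }f}}\;\prod_{u:\,\xi(u)=\zeta(u)}|a_{\xi(u)u}|^2 .$$

The last sum is positive at all but finitely many points of the circle. Thus $c_f$ is a nonzero Laurent polynomial, and its exponents have modulus at most $qn(|E|+n)$. By the hypothesis, the powers of $z$ in the term of $f^*$ occur in no other term. Hence $\Delta\not\equiv0$. ∎

**Theorem 7:** For every DAG on $n$ nodes, the fraction of tables in $\{1,\dots,d\}^E$ that are not $q$-safe is less than $(q+1)n^72^n/d$. In particular,

$$d_q(G)\le(q+1)n^72^n .$$

*Proof:* Draw $\tau$ uniformly, and fix $i,j,Z$ that are not d-separated. If the hypothesis of Lemma 6 fails, a best flow and a second best flow have values less than $\Lambda_q$ apart. They have different entries $a,b\in\{-1,0,1\}$ on some link $e$.

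Let $M_a$ be the maximum of $\langle\tau,f\rangle-a\tau_e$ over the flows with entry $a$ on $e$. It does not depend on $\tau_e$. The two flows attain $M_a$ and $M_b$, so

$$|M_a-M_b+(a-b)\tau_e|<\Lambda_q .$$

Given the other delays, fewer than $2\Lambda_q$ values of $\tau_e$ satisfy this inequality. There are three pairs $\{a,b\}$ and at most $n^2/2$ links, so the failure probability is at most $3n^2\Lambda_q/d$. There are at most $n^22^n/8$ choices of $\{i,j\}$ and $Z$, and a union bound gives the assertion. ∎

## IV. BALANCED CYCLES AND CANCELLATIONS

For two-layer networks of degree three, safety has an exact description.

**Theorem 8:** Let $\Gamma$ have maximum degree at most three, and let $\tau$ be a delay table on $G(\Gamma)$.

1. If no cycle of $\Gamma$ is balanced, then $\Lambda_q\tau$ is $q$-safe. In particular, $\tau$ is $0$-safe.
2. If some cycle is balanced, there is a network of order zero on $(G(\Gamma),\tau)$, with all gains of modulus in $[1/2,1]$, in which a set of sensors Wiener-separates a source from one of its children.

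*Proof:* 1) Fix $i,j,Z$ that are not d-separated. Delete the sensors outside $Z\cup\{i,j\}$. They have no children, so this changes neither the remaining processes nor the d-connection, and it does not increase $\Lambda_q$.

The row of a source has at most one cell, so flows vanish there. Let $\Sigma$ be the bipartite graph whose vertices are the columns $U$ and the sensor rows, and whose edges are the cells in those rows. Its degrees are at most three. We claim that $\mathcal F$ consists of all $\{-1,0,1\}$-valued functions on the edges of $\Sigma$ such that

- every row, and every column other than $i,j$, sums to zero;
- column $j$ is nonnegative with sum $1$, and column $i$ is nonpositive with sum $-1$.

These conditions are clearly necessary. Conversely, by the degree bound, a row or column with sum zero either vanishes or contains exactly one $+1$ and one $-1$. Define $\zeta$ by the entries $+1$ and $\xi$ by the entries $-1$. A vanishing column belongs to a source, and both maps can send it to its own row. This gives a pairing and proves the claim.

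Let $f^*$ maximize $\langle\tau,\cdot\rangle$ on $\mathcal F$, and let $f\ne f^*$ be a flow. Orient $\Sigma$ from columns to rows. The nonzero integer circulation $f^*-f$ is a sum of unit flows $C_1,\dots,C_t$ around cycles, each agreeing in sign with $f^*-f$. Every $f^*-C_s$ lies entrywise between $f$ and $f^*$, so it belongs to $\mathcal F$. Therefore $\langle\tau,C_s\rangle\ge0$.

A cycle of $\Sigma$ alternates between source columns and sensor rows. It thus corresponds to a cycle of $\Gamma$, whose weight is $\langle\tau,C_s\rangle$ and is nonzero. It follows that $\langle\tau,f^*-f\rangle\ge1$, and Lemma 6 applies to $\Lambda_q\tau$.

2) Let $v_1,\dots,v_\ell$ be a balanced cycle. Let $c_t$ be the sensor of $\{v_t,v_{t+1}\}$, where $v_{\ell+1}=v_1$. By balance, there are integers $p(\cdot)$ on these $2\ell$ nodes with $\tau_{cv}=p(c)-p(v)$ on the $2\ell$ links between them. Let $y_a$ be $x_a$ advanced by $p(a)$ steps. These processes obey static equations, and time shifts preserve Wiener separation.

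Choose gains such that

$$y_{c_t}=y_{v_t}-y_{v_{t+1}}+\text{noise}\quad(t<\ell),\qquad y_{c_\ell}=y_{v_\ell}-\gamma y_{v_1}+\text{noise}.$$

Give the noises of $Z:=\{c_1,\dots,c_{\ell-1}\}$ variance $\ell^{-2}$, and set all other gains and variances to one. The partial covariance matrix of the $y_{v_t}$ given $Z$ is $(I+\ell^2\mathcal L)^{-1}$, where $\mathcal L$ is the Laplacian of a path. Its first column $u$ is positive, since $I+\ell^2\mathcal L$ is an irreducible nonsingular M-matrix. Summing the equations $t+1,\dots,\ell$ satisfied by $u$ gives

$$\ell^2(u_t-u_{t+1})=\sum_{s>t}u_s .$$

Thus $u$ is decreasing and $u_1-u_\ell\le u_1/2$. Take $\gamma:=u_\ell/u_1\in[1/2,1]$. The partial covariance of $y_{v_1}$ and $y_{c_\ell}$ given $Z$ is then $u_\ell-\gamma u_1=0$. ∎

The next consequence uses the known area weighting of planar graphs (see [11]).

**Corollary 9:** If $\Gamma$ is planar with maximum degree at most three, and $G(\Gamma)$ has $n$ nodes, then $d_q(G(\Gamma))\le n\Lambda_q$.

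*Proof:* Assign to a closed walk the sum of its winding numbers about the bounded faces. This quantity is linear on circulations. On a cycle it equals, up to sign, the number of enclosed faces.

Set $w=0$ on a spanning forest, and give each other edge the value of its fundamental cycle. Then $|w|<n$ and no cycle is balanced. The delays $\tau_{cu}=1+\max(w(u,v),0)$ induce $w$, so Theorem 8 applies. ∎

## V. REGULAR FAMILIES OF MATCHINGS

To find a balanced cycle, we will find two systems of paths with equal weights whose union is a single cycle. This section provides the tools.

Let $\omega$ be a random finite set with finitely supported law $\nu$, and write $\nu_Q:=\nu(\,\cdot\mid Q\subseteq\omega)$.

**Definition 10 (Regular family):** Let $F$ be a family of positive measure whose members contain $Q$. Its *density over $Q$* is $\nu_Q(F)$. It is *$\beta$-regular over $Q$* if

$$\nu(S\subseteq\omega\mid F)\le\beta^{|S|}\nu_Q(S\subseteq\omega)$$

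for every $S$ disjoint from $Q$. Equivalently, $\nu_{Q\cup S}(F)\le\beta^{|S|}\nu_Q(F)$ whenever the left side is defined.

We use a standard density increment, which we call *regularization*. Given $F$ of density $\delta$ over $Q$ and $\beta>1$, choose $Q'\supseteq Q$ maximizing $\nu_{Q'}(F)\beta^{-|Q'|}$, and keep the members containing $Q'$. The result is $\beta$-regular over $Q'$, with density at least $\delta\beta^{|Q'\setminus Q|}$. In particular, $|Q'\setminus Q|\le\log_\beta(1/\delta)$.

**Lemma 11 (Spread lemma):** There is an absolute constant $C_0$ with the following property. Let $S$ be a random subset of a finite set, with $|S|\le\ell$ and $\ell\ge2$. Suppose that numbers $s_x>0$ satisfy $\Pr(T\subseteq S)\le\prod_{x\in T}s_x$ for every $T$. Sample each $x$ independently with probability at least $C_0s_x\log\ell$. Then, with probability at least $0.99$, the sample contains a possible value of $S$.

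*Proof:* For equal $s_x$ and success probability $1/2$, this is the spread form of the theorem of Frankston, Kahn, Narayanan and Park [15], which sharpens [14]. A union of seven independent samples succeeds with probability at least $0.99$.

In general, put $s=\min s_x$ and replace $x$ by $\lceil s_x/s\rceil$ copies. Represent each element of $S$ by an independent uniform copy. The equal case applies with parameter $s$. Projecting the sample back costs at most a factor two in $C_0$. ∎

In the next lemma, $\nu$ is uniform on the bijections between two sets of size $m$, viewed as perfect matchings. In a union of two matchings, a common edge counts as a cycle of length two.

**Lemma 12:** There is $\varepsilon>0$ such that the following holds for all large $m$. Let $P,P'$ be partial matchings of size at most $\varepsilon m$ whose union has no cycle. Let $X$ and $Y$ be $4$-regular over $P$ and $P'$ respectively, with densities at least $2^{-\varepsilon m}$. Suppose that $\pi\cup\sigma$ has an odd number of cycles for all $\pi\in X$ and $\sigma\in Y$. Then $\pi\cup\sigma$ is a single cycle for some $\pi\in X$ and $\sigma\in Y$.

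*Proof:* Put $\beta=1.1$.

*Step 1: $P=P'=\emptyset$ and both families are $\beta$-regular.* This step follows [12, Proposition 3.1], with two families in place of one. Identify both sides with $\{1,\dots,m\}$, and let permutations act on the vectors of $\mathbb R^m$ with zero sum. The quantity

$$\det(I-\rho)=\sum_{t=0}^{m-1}(-1)^t\operatorname{tr}\wedge^t\rho$$

vanishes unless $\rho$ is an $m$-cycle. For $\rho=\sigma^{-1}\pi$, the parity assumption gives $\det\rho=(-1)^{m-1}$. Hence the terms $t$ and $m-1-t$ are equal.

Draw $\pi\in X$ and $\sigma\in Y$ uniformly and independently, and let $1\le t\le(m-1)/2$. The mean of the permutation matrix of $\pi$ on ordered $2t$-tuples of distinct elements is stochastic, with entries at most $\beta^{2t}/(m)_{2t}$. Its squared Frobenius norm is therefore at most $\beta^{2t}$. By Young's rule, this representation contains the trivial representation once and the irreducible representation $\wedge^t$ with multiplicity $\binom{2t}{t}\ge2^t$. Thus

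$$\|\mathbb E\wedge^t\pi\|_F^2\le(\beta^{2t}-1)2^{-t},$$

and the same holds for $\sigma$. The Cauchy–Schwarz inequality gives

$$\mathbb E\det(I-\sigma^{-1}\pi)\ge2\Big(1-\sum_{t\ge1}(\beta^{2t}-1)2^{-t}\Big)>0 .$$

*Step 2: both families are $\beta$-regular and all paths are even.* The components of $P\cup P'$ are alternating paths, including isolated vertices. Suppose that each has an even number of edges. Each then has one end uncovered by $P$ and one end uncovered by $P'$, and these ends lie on the same side.

Contract every path. The extensions of $P$ and those of $P'$ become bijections between the same two sets of size $m-|P|$. Regularity and the number of cycles of $\pi\cup\sigma$ are preserved, so Step 1 applies.

*Step 3: removal of odd paths.* Suppose that $|P|,|P'|\le10^{-4}m$, that $P\cup P'$ has no cycle, and that $Y$ is $4$-regular over $P'$. A *move* on $Y$ has three parts.

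1. Discard every $\sigma$ for which $P\cup\sigma$ has a cycle.
2. Optionally, take a vertex uncovered by $P'$, add its most frequent edge to $P'$, and keep the members containing that edge.
3. Regularize with parameter $\beta$.

Moves on $X$ are defined symmetrically. After a move, $P\cup P'$ still has no cycle, because $P'$ lies in a surviving $\sigma$. Part 2 does not decrease the density.

We bound the loss in part 1. A cycle of $P\cup\sigma$ consists of $t\ge1$ edges of $\sigma\setminus P'$ and $t$ components of $P\cup P'$ whose end edges are in $P$. The order of these components determines the $t$ edges. There are at most $|P|^t$ choices, each with probability at most $4^t/(m-|P'|)_t\le(8e/m)^t$. Hence part 1 discards at most a fraction $\sum_{t\ge1}(8e\cdot10^{-4})^t<0.01$ of $Y$.

First make one move on each family, omitting part 2. Then, while an odd path exists, say with end edges in $P$, make a move on $Y$ with part 2 at an end of that path. The edge added in part 2 joins it to a different path, and so lowers the number of odd paths by one. Each edge added in part 3 raises that number by at most one.

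Let $s_2$ and $s_3$ count the edges added so far in parts 2 and 3. Then $s_2\le2\varepsilon m+s_3$. The product of the two densities is at most one, so

$$2^{-2\varepsilon m}\,(0.99)^{s_2+2}\,(1.1)^{s_3}\le1 .$$

Since $0.99\cdot1.1>1$, we obtain $s_2+s_3=O(\varepsilon m+1)$ with an absolute constant. For small $\varepsilon$ and large $m$, both matchings therefore stay below size $10^{-4}m$ after every move. The procedure terminates in the situation of Step 2. ∎

## VI. BALANCED CYCLES IN EXPANDERS

We first construct one sparse graph on which balanced cycles are unavoidable. For a large integer $k$, put

$$L=\lceil\log k\rceil,\quad h=2L+1,\quad B=L^7,\quad M=kB,\quad\theta=3(h+3)/B .$$

Choose a symmetric stochastic $M\times M$ matrix $R$ with $B^{O(1)}$ nonzero entries per row and $\|R-\mathbf 1\mathbf 1^T/M\|_2\le1/B$. One may take a power, with exponent $O(\log B)$, of the normalized adjacency matrix of a constant-degree spectral expander [16]. All entries of $R^L$ lie between $1/(2M)$ and $3/(2M)$.

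The graph $\Gamma_k$ has layers $0,\dots,2L$ of *inner vertices*, each a copy of $\{1,\dots,M\}$. Vertices $u,v$ of consecutive layers are adjacent when $R(u,v)>0$. Partition $\{1,\dots,M\}$ into blocks $I_1,\dots,I_k$ of size $B$. Add *terminals* $a_i$, adjacent to $I_i$ in the first layer, and $b_j$, adjacent to $I_j$ in the last. Altogether $\Gamma_k$ has $kL^{O(1)}$ vertices and edges.

A *route* is a path from some $a_i$ to some $b_j$ that meets each layer once. The *random route* from $a_i$ to $b_j$ follows the Markov chain $R$, started uniformly in $I_i$ and conditioned to end in $I_j$. For a set $T$ of inner vertices, let $T'$ be the larger of its intersections with layers $0,\dots,L$ and with layers $L,\dots,2L$. Thus $|T'|\ge|T|/2$.

**Lemma 13:** Draw independent random routes for the edges of a partial matching between the $a_i$ and the $b_j$. The expected number of routes through any inner vertex is at most $3/B$. Moreover, let $|T|\le kh$. For a map $\varphi$ from $T'$ to the matched terminals $a_i$, let $E_\varphi$ be the event that every $v\in T'$ lies on the route leaving $\varphi(v)$. Then

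$$\sum_\varphi\Pr(E_\varphi)\le\theta^{|T'|}.$$

*Proof:* Since $R$ is symmetric, it suffices to treat layers $0,\dots,L$. By the bounds on $R^L$, the law of this half of a route is at most three times the law of the unconditioned chain.

Let $g(a_i,v)$ be the probability that the unconditioned chain from $I_i$ visits $v$. For $u$ in an earlier layer than $v$, let $g(u,v)$ be the transition probability, and put $g(u,v)=0$ otherwise. We have $\sum_ig(a_i,v)=1/B$, which proves the first claim.

If $\Pr(E_\varphi)>0$, each fiber of $\varphi$ has at most one vertex per layer. Define the predecessor of $v$ to be the previous vertex of its fiber, or $\varphi(v)$ if there is none. The predecessors determine $\varphi$. Independence and the Markov property give

$$\sum_\varphi\Pr(E_\varphi)\le\prod_{v\in T'}3\Big(\frac1B+\sum_{u\in T'}g(u,v)\Big).$$

If $T'$ has $t_s$ vertices in layer $s$, the spectral bound gives

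$$\sum_{u,v\in T'}g(u,v)\le\sum_{s<s'}\Big(\frac{t_st_{s'}}M+B^{s-s'}\sqrt{t_st_{s'}}\Big)\le\frac{(h+2)|T'|}{B}.$$

The inequality of arithmetic and geometric means completes the proof. ∎

**Proposition 14:** For large $k$, every weighting of $\Gamma_k$ in an abelian group of order at most $2^{k/(2L^4)}$ has a balanced cycle.

*Proof:* Put $r=k/L^4$. A *routing* $\omega$ between two equally large sets of terminals is a set of routes realizing a bijection $\pi(\omega)$ between them. Its routes may intersect. Write $V(\omega)$ for its set of inner vertices and $w(\omega)$ for its total weight.

The law $\nu$ chooses a uniform bijection and then independent random routes. Conditioning on some routes leaves a law of the same kind on the other terminals.

*Step 1: a regular family of equal weight.* Begin with all terminals. By Lemma 13, the expected number of routes that meet another route is at most $hM(3/B)^2=9hk/B$. Put $s=\lceil18hk/B\rceil$. With probability at least $1/2$, some $k-s$ routes are pairwise disjoint. Hence there are two sets of $k-s$ terminals between which a random routing has disjoint routes with probability at least $k^{-s}/2$.

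Among these routings, keep those with the most probable combination of total weight and sign of the bijection. Since $s\log k=O(k/L^5)$, their measure is at least $k^{-s}2^{-r/2}/4\ge2^{-r}$.

Regularize with parameter $2$, which fixes at most $r$ routes. If an even number of routes remains, fix one more, chosen by averaging so that the density does not decrease. The second form of Definition 10 shows that the family is then $4$-regular. Remove the fixed routes and their terminals.

We have obtained a $4$-regular family $F$ of routings between two sets of odd size $m\ge k/2$, with $\nu(F)\ge2^{-r}$. Each member consists of disjoint routes. All members have the same weight and the same sign. Since $m$ is odd, the union of any two of their bijections has an odd number of cycles.

We will use the following consequence of Definition 10. If an event is determined by the routes leaving $t$ given terminals, conditioning on a $\beta$-regular family multiplies its probability by at most $\beta^t$.

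*Step 2: cores.* A set $W$ of inner vertices *carries* a bijection $\pi$ if some $\omega\in F$ has $\pi(\omega)=\pi$ and $V(\omega)\subseteq W$. Let $W_p$ contain each inner vertex independently with probability $p$. Put $r_1=C_1k/L^2$, where $C_1$ is a large absolute constant.

A *core* is a pair $(K,P)$, where $K$ is a set of inner vertices and $P$ is a partial matching with $|P|\le r_1$, for which there is a family $X$ of bijections such that

- $X$ is $2$-regular over $P$, with density at least $2^{-r_1}$;
- each $\pi\in X$ is carried by $K\cup W_{1/4}$ with probability at least $0.99$.

A routing $\omega$ *contains* the core if $K\subseteq V(\omega)$ and $P\subseteq\pi(\omega)$. We claim that every $F'\subseteq F$ with $\nu(F')\ge\nu(F)/2$ has a member containing a core.

At least a fraction $2^{-r-2}$ of all bijections $\pi$ satisfy $\nu(F'\mid\pi)\ge2^{-r-2}$. For each of them, regularize $F'$ with parameter $2$ under the law $\nu(\cdot\mid\pi)$. This fixes at most $r+2$ routes. Let $K_\pi$ be their set of inner vertices. For $\omega$ drawn from the resulting family, Lemma 13 gives

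$$\Pr\big(T\subseteq V(\omega)\setminus K_\pi\big)\le(2\theta)^{|T'|}\le(2\theta)^{|T|/2}.$$

For $|T|>kh$ the probability is zero. Since $\sqrt\theta=O(L^{-3})$ and $\log(kh)=O(L)$, Lemma 11 shows that $K_\pi\cup W_{1/4}$ carries $\pi$ with probability at least $0.99$.

There are at most $(hM+1)^{(r+2)h}=2^{O(k/L^2)}$ possible sets $K_\pi$. For large $C_1$, one set $K$ is therefore shared by at least a fraction $2^{-r_1}$ of all bijections. Regularizing these bijections with parameter $2$ gives $P$ and $X$ that make $(K,P)$ a core. For any $\pi\in X$, the members of the regularized family of $\pi$ lie in $F'$ and contain this core.

This proves the claim. Consequently, the members containing a core make up more than half of the measure of $F$.

*Step 3: a core inside a random set.* Draw $\omega$ from $\nu$ conditioned on those members, and select a core $(K,P)$ that it contains. Let $T$ be a set of inner vertices and $S$ a set of pairs $(a_i,b_j)$, not both empty. By the regularity of $F$, and by Lemma 13 applied conditionally on the bijection,

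$$\Pr(T\subseteq K,\ S\subseteq P)\le2\cdot4^{|T'|+|S|}\,\theta^{|T'|}(e/m)^{|S|}\le(4\sqrt\theta)^{|T|}(8e/m)^{|S|}.$$

Let $J$ contain each pair $(a_i,b_j)$ independently with probability $p=C_2L/m$, where $C_2$ is a large absolute constant. By Lemma 11, with probability at least $0.99$ some core has $K\subseteq W_{1/4}$ and $P\subseteq J$.

Now add an independent copy of $W_{1/4}$. By Markov's inequality, with conditional probability at least $0.98$ the union carries at least half of the family $X$ of that core. Such a subfamily is $4$-regular over $P$.

Call $(W,J)$ *good* if there are $P\subseteq J$ with $|P|\le r_1$ and a family of bijections, all carried by $W$, that is $4$-regular over $P$ with density at least $2^{-r_1-1}$. Enlarging $W$ preserves this property. We have shown that $(W_{1/2},J)$ is good with probability at least $0.97$.

*Step 4: two disjoint routings.* Draw $W=W_{1/2}$ and two sets $J,J'$ independently. The complement $W^c$ has the same law as $W$. With probability at least $0.94$, both $(W,J)$ and $(W^c,J')$ are good.

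Choose the first witness $(P,X)$ as a function of $(W,J)$, and let $(P',Y)$ be the second. A cycle of $P\cup P'$ consists of $t\ge1$ edges of $P$ and $t$ pairs of $J'$, and the order of the former determines the latter. Since $J'$ is independent of $P$, such a cycle exists with probability at most

$$\sum_{t\ge1}(r_1p)^t=O(1/L).$$

Fix an outcome in which both pairs are good and $P\cup P'$ has no cycle. As $r_1+1=o(m)$, Lemma 12 gives $\pi\in X$ and $\sigma\in Y$ whose union is a single cycle. They are realized by $\omega,\omega'\in F$ with $V(\omega)\subseteq W$ and $V(\omega')\subseteq W^c$.

The $2m$ routes have pairwise disjoint interiors, so they form one cycle of $\Gamma_k$. This cycle follows $\omega$ forwards and $\omega'$ backwards. Its weight is $w(\omega)-w(\omega')=0$. ∎

A graph is an *$\alpha$-expander* if every set $S$ of at most half of its vertices has at least $\alpha|S|$ edges leaving it. For a suitable fixed $\alpha>0$, almost all cubic graphs have this property [16].

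**Theorem 15:** There is an absolute constant $C'$ such that, for every $\alpha\in(0,1)$ and all sufficiently large $n_0$, the following holds. If $\Gamma$ is an $\alpha$-expander with $n_0$ vertices and maximum degree at most three, every weighting of $\Gamma$ in an abelian group of order at most $2^{n_0/(\log n_0)^{C'}}$ has a balanced cycle.

*Proof:* By Chuzhoy and Nimavat [17, Theorem 1.1], there is $c(\alpha)>0$ such that every graph with at most $c(\alpha)n_0/\log n_0$ vertices and edges in total is a minor of $\Gamma$. Thus $\Gamma_k$ is a minor for $k=\lfloor n_0/(\log n_0)^{C''}\rfloor$, where $C''$ is a large absolute constant.

Represent the vertices of $\Gamma_k$ by disjoint trees of $\Gamma$, and its edges by edges between those trees. Replacing $w(u,v)$ by $w(u,v)+p(u)-p(v)$ changes no cycle weight, and $p$ can be chosen so that the new weights vanish on the trees. The representing edges then define a weighting of $\Gamma_k$. For $C'=C''+5$, Proposition 14 gives a balanced cycle of $\Gamma_k$. It lifts through the trees to a balanced cycle of $\Gamma$. ∎

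## VII. ILLUSTRATION: LIMITS ON THE RECONSTRUCTION OF A PATTERN

If delays are inserted in the three-node example of [1], its last process becomes

$$x_3=\big(z^{-\tau_{32}-\tau_{21}}-z^{-\tau_{31}}\big)e_1+z^{-\tau_{32}}e_2+e_3 .$$

The spurious separation $I(x_1,\emptyset,x_3)$ disappears as soon as $\tau_{21}+\tau_{32}\ne\tau_{31}$. The main theorem shows that no such inexpensive repair exists for large, well-connected two-layer networks.

**Theorem 16:** There is an absolute constant $C$ such that, for every $\alpha\in(0,1)$ and all sufficiently large $n$, the following holds. Let $G=G(\Gamma)$ have $n$ nodes, where $\Gamma$ is an $\alpha$-expander of maximum degree at most three. For every delay table with entries at most $2^{n/(\log n)^C}$, there are white noises and gains of modulus in $[1/2,1]$ for which the IC algorithm, given the exact spectrum, deletes a link of $G$. Consequently, for every $q\ge0$,

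$$2^{n/(\log n)^C}<d_q(G)\le(q+1)\,n^7\,2^n .$$

*Proof:* Let $\Gamma$ have $n_0$ vertices, so that $n_0\le n\le5n_0/2$. Let $d$ be the largest delay. Every cycle has weight of modulus less than $n_0d$, so it is balanced over the integers exactly when it is balanced modulo $n_0d$.

Take $C=C'+1$. For large $n$ we have $n_0d\le2^{n_0/(\log n_0)^{C'}}$, and Theorem 15 gives a balanced cycle. By Theorem 8, some network of the stated kind has two adjacent nodes that are Wiener-separated. The IC algorithm leaves them unconnected.

A network of order zero also has order $q$, which proves the lower bound on $d_q(G)$. The upper bound is Theorem 7. ∎

By contrast, Corollary 9 gives $d_0(G(\Gamma))\le n$ for planar $\Gamma$ with the same degree bound. The obstruction therefore comes from the global arrangement of the links.

## VIII. CONCLUSIONS

For dynamics of bounded order, the faithfulness assumption in [1] can be replaced by a condition on the delays alone. In the worst case, the longest delay must then have $n$ binary digits, up to a polylogarithmic factor, even for two-layer networks of degree three.

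The lower bound concerns faithfulness for all gains. It does not contradict faithfulness for generic gains, and it does not restrict methods that use more information than Wiener separations. The upper bound concerns exact spectra and gives no finite-sample guarantee. Whether the factor $(\log n)^C$ can be removed remains open.
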